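# The Limit of Mini-batch Speed-up for Two-way Partial AUC Maximization

Claude

*Autonomous unpublished manuscript*

## Abstract

Two-way partial AUC (TPAUC) evaluates a classifier on the part of the ROC curve where both error rates are small. Recent methods for the exact TPAUC loss need fewer iterations as the mini-batch grows, but it was not known how far this speed-up can go. We answer the question for smooth non-convex models and smooth surrogate losses, at every batch size. With at most $b$ examples per forward and backward pass, finding a nearly $\epsilon$-stationary point takes

$$\tilde\Theta\big(\epsilon^{-7/3}+\epsilon^{-4}/b\big)$$

passes. Speed-up is therefore linear up to batch size $\epsilon^{-5/3}$ and stops there. Our algorithm has no dependence on the size of the data set, and it attains the optimal number of passes and the optimal total work simultaneously. The lower bound holds for all randomized algorithms.

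## 1 Introduction

With imbalanced data, one often cares only about operating points that have a high true positive rate and a low false positive rate. TPAUC measures this region of the ROC curve. Its surrogate loss compares the lowest-scored positives with the highest-scored negatives. The selection makes the objective non-smooth even when the model and the surrogate are smooth, and it couples all the examples.

Zhu et al. (2022) gave the first convergence guarantee for the exact loss with non-convex models. Hu et al. (2023) obtained a partial mini-batch speed-up. Zhou et al. (2025) then introduced STACO2, whose leading term decreases linearly in both the positive batch size $S$ and the negative batch size $B$. Their bound grows with the number $n_+$ of positives, and it remains at least $\epsilon^{-4}$ however large the batches are. This raises the question we study: *for a given batch size, how many sequential steps does TPAUC maximization need?*

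**Table 1.** Iteration counts in the non-convex case. The first four rows measure stationarity of a lifted or smoothed objective and allow non-smooth surrogates.

| Method | Batch size | Iterations |
|---|---|---|
| SOTA (Zhu et al., 2022) | $S+B$ | $O(n_+/\epsilon^6)$ |
| SONX (Hu et al., 2023) | $S+B$ | $O(n_+/(S\sqrt B\epsilon^6))$ |
| STACO2 (Zhou et al., 2025) | $S+B$ | $O(n_+/(S\epsilon^4)+n_+/(SB\epsilon^6))$ |
| ALEXR2 (Chen et al., 2025) | $S+B$ | $\tilde O(\epsilon^{-5}+n_+/(SB\epsilon^5))$ |
| Prox-linear (Drusvyatskiy & Paquette, 2019) | all data | $\tilde O(\epsilon^{-3})$ |
| **Theorem 4.3** | any $b$ | $\tilde O(\epsilon^{-7/3}+\epsilon^{-4}/b)$ |
| **Theorem 4.4** | any $b$ | $\Omega(\epsilon^{-7/3}+\epsilon^{-4}/b)$ |

The two terms call for opposite strategies. To save passes, one should learn the Jacobian of a fixed set of examples and keep using it. To save work without overfitting, one should keep drawing fresh examples. We reconcile the two with a fixed *pool* of examples that serves only as a preconditioner. Each proximal problem is defined by a fresh batch and solved so accurately that, after rounding, the answer does not depend on the pool. One pool then lasts for the whole run.

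Our contributions are the following.

- We give an algorithm that uses $\tilde O(\epsilon^{-7/3})$ passes with batches of size $\tilde O(\epsilon^{-5/3})$.
- Its main ingredient is a result on statistical preconditioning. For regularized logistic-type losses with condition number $k$, two independent samples of size $\tilde O(k^{5/4})$ precondition each other to high accuracy in any dimension.
- We prove matching lower bounds. The $\epsilon^{-7/3}$ bound rests on a martingale estimate showing that solving many linear systems with one random matrix gives little help with the next system.

## 2 Related Work

**Two-way partial AUC.** Besides the methods in Table 1, Shao et al. (2022) obtain an $O(\epsilon^{-3})$ rate for a regularized, asymptotically unbiased reformulation specific to the square loss. For convex CVaR, Levy et al. (2020) obtain complexities independent of the number of examples. Wang & Yang (2025) prove a lower bound linear in the number of blocks for general coupled compositional problems. Their instances are not TPAUC problems.

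**Composite and min-max optimization.** Stochastic model-based methods need $O(\epsilon^{-4})$ samples for weakly convex expectations (Davis & Drusvyatskiy, 2019). Deng & Gao (2021) prove a mini-batch speed-up when each mini-batch subproblem is solved exactly. We also charge for the passes that such a solve requires. For general smooth non-convex–concave problems, the exponent 3 is optimal for deterministic first-order methods (Pan et al., 2026).

**Matrix–vector complexity.** Karmarkar et al. (2025; 2026) solve matrix games with $\tilde O(\epsilon^{-2/3})$ products, by correcting a model of the matrix whenever a smoothness test fails. Lemma A.2 applies their idea to a drifting Jacobian. Randomized lower bounds are known for one linear system (Dereziński et al., 2026) and for matrix games (Wu & Fang, 2026). Like Dereziński et al., we use the fact that the unseen part of a Haar matrix remains Haar. Our outer construction follows the chain principle of Carmon et al. (2020) and Arjevani et al. (2023).

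**Other tools.** Preconditioning one sample by another is due to Shamir et al. (2014). Hendrikx et al. (2020) analyze it through uniform concentration of Hessians. We instead use the principle that privacy implies generalization (Dwork et al., 2015), with a PAC-Bayesian margin argument (Langford & Shawe-Taylor, 2002). We also borrow the stability analysis of mini-batch proximal steps (Wang et al., 2017), proximal acceleration (Güler, 1992), and rounding for replicability (Impagliazzo et al., 2022).

### 2.1 Notations and Definitions

Let $h_i(w)$ be the score of example $i$ under parameters $w\in\mathbb R^d$. Norms are Euclidean or operator norms, and $\|\cdot\|_F$ is the Frobenius norm. The Bregman divergence is $D_g(x',x)=g(x')-g(x)-\langle\nabla g(x),x'-x\rangle$. A tilde hides powers of $\log(d/\epsilon)$.

**Definition 2.1 (round).** In a round with batch size $b$, the algorithm chooses $w,v\in\mathbb R^d$, at most $b$ examples, and weights $y_i$. It receives $h_i(w)$ and $\langle\nabla h_i(w),v\rangle$ for each chosen example, together with the single vector $\sum_iy_i\nabla h_i(w)$.

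A round is one forward pass and one backward pass with one aggregated gradient. Examples may be chosen adaptively and reused. Computation that does not evaluate the model is not counted. An iteration of STACO2 takes $O(1)$ rounds with $b=O(S+B)$.

## 3 A Pool-Preconditioned Algorithm for TPAUC Maximization

Let $\mathcal S_0$ be the $n_+$ positives and $\mathcal S_1$ the $n_-$ negatives. Fix $\theta_0,\theta_1\in(0,1)$ with $\theta_0n_+$ and $\theta_1n_-$ integers. The TPAUC loss is

$$F(w)=\frac1{n_+n_-}\sum_i\sum_j\ell\big(h_j(w)-h_i(w)\big),$$

where $i$ runs over the $\theta_0n_+$ lowest-scored positives and $j$ over the $\theta_1n_-$ highest-scored negatives.

Put $X_i=-h_i$ on $\mathcal S_0$ and $X_i=h_i$ on $\mathcal S_1$. For $\iota\in\{0,1\}$, let $\mathbb E_\iota$ be the average over $\mathcal S_\iota$. Let $q^\iota_w$ be the non-increasing quantile function of $X_i(w)$ on that class. Then

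$$F(w)=\int_0^{\theta_0}\!\!\int_0^{\theta_1}\ell\big(q_w^0(r)+q_w^1(r')\big)\,dr'\,dr.\tag{1}$$

We first replace $F$ near $w$ by a model that is an average over single examples. Let $\hat q^\iota$ be the empirical quantile function of a sample from class $\iota$. Let $\eta$ be the larger of the two Kolmogorov distances between the empirical and true score distributions. Define

$$t_\iota=\hat q^\iota(\theta_\iota),\qquad\hat\psi_\iota(t)=\int_0^{\theta_{1-\iota}}\ell'\big(t+\hat q^{1-\iota}(r)\big)dr,\qquad\omega_\iota=\hat\psi_\iota(t_\iota).$$

For $u=(v,s_0,s_1)\in\mathbb R^{d+2}$, with $X_i$ and $\nabla X_i$ evaluated at $w$, set

$$\mathcal M(u)=\sum_\iota\mathbb E_\iota\Big[[\hat\psi_\iota(X_i)-\omega_\iota]_+\langle\nabla X_i,v\rangle+\omega_\iota\big(\theta_\iota s_\iota+[X_i-t_\iota+\langle\nabla X_i,v\rangle-s_\iota]_+-[X_i-t_\iota]_+\big)\Big].$$

**Lemma 3.1.** *Under Assumption 4.1 there is an absolute constant $C_0$ such that:*

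1. *For every $u$, $F(w+v)-F(w)\le\mathcal M(u)+C_0(\|u\|^2+\eta^2)$.*
2. *For every $v$ there are $|s_0|,|s_1|\le\|v\|$ with $\mathcal M(u)\le F(w+v)-F(w)+C_0(\|v\|^2+\eta^2)$.*

### 3.1 Algorithms

**Parameters.** Take integers $m=\Theta(\epsilon^{-1/3})$ and $\Lambda=\Theta(\log(dm))$, with sufficiently large constants. Set

$$\mu=m^{-6},\quad k=m^4,\quad N=\Lambda^3m^5,\quad\sigma=\frac1{m\sqrt\Lambda},\quad\Gamma=2^{12},\quad K=2\Gamma^2\Lambda.$$

Also set $\nu=(C_0+1)\mu/4$ and $\lambda=1/k-\nu>0$. Let $\alpha_0=1$, and let $\alpha_j>0$ solve $\alpha_j^2=(1-\alpha_j)\alpha_{j-1}^2$.

**Smoothing.** Let $\mathcal D$ pick a class by a fair coin and then a uniform example from that class. Let $f(t)=\ln(1+e^t)$, and let $e_0,e_1$ be the standard basis of $\mathbb R^2$. For $i\in\mathcal S_\iota$ define

$$\phi_i(x)=\omega_\iota f(c_i+\langle a_i,x\rangle)+\langle l_i,x\rangle,$$

$$c_i=\frac{X_i-t_\iota}{\mu},\qquad a_i=\tfrac12(\nabla X_i,-e_\iota),\qquad l_i=\tfrac12\big([\hat\psi_\iota(X_i)-\omega_\iota]_+\nabla X_i,\ \omega_\iota\theta_\iota e_\iota\big).$$

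Then $\|a_i\|,\|l_i\|\le1$, and $\phi_i$ is convex, 2-Lipschitz and $\frac14$-smooth. With $\varphi=\mathbb E_{\mathcal D}\phi_i+\frac\nu2\|\cdot\|^2$, we have uniformly in $x$

$$\mathcal M(u)+(C_0+1)\|u\|^2=2\mu\big(\varphi(x)-\varphi(0)\big)+O(\mu),\qquad u=\mu x/2.\tag{2}$$

For a sample $\mathcal A$, let $\phi_{\mathcal A}$ be the average of $\phi_i$ over $\mathcal A$. Given a center $x^\circ$, write

$$\Phi^\xi_{\mathcal A}(x)=\phi_{\mathcal A}(x+\xi)+\frac{\|x-x^\circ\|^2}{2k}.$$

We denote its Bregman divergence by $D^\xi_{\mathcal A}$, and omit $\xi$ when it is zero.

> **Algorithm 1.** Draw a pool $\mathcal P\sim\mathcal D^N$ once, and set $w_0=0$. For $t=0,\dots,m^6-1$:
>
> 1. Draw $m^6$ examples from each class and form the functions $\phi_i$ at $w_t$. Set $x_0=z_0=0$.
> 2. For $j=0,\dots,m-1$:
>    - Set $y_j=(1-\alpha_j)x_j+\alpha_jz_j$, and draw a fresh batch $\mathcal B\sim\mathcal D^N$.
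>    - Run Algorithm 2 with $x^\circ=k\lambda y_j$.
>    - Round its output to the nearest point $x_{j+1}$ of a cubic grid with spacing $1/(m(d+2))$ and a fresh uniform shift.
>    - Set $z_{j+1}=z_j+(x_{j+1}-y_j)/\alpha_j$.
> 3. Set $(v,s_0,s_1)=\mu x_m/2$ and $w_{t+1}=w_t+v$.
>
> Return $w_t$ for a uniformly random $t<m^6$.

> **Algorithm 2.** Set $x^0=x^\circ$. For $j=0,\dots,2K-1$, draw $\xi_j\sim\mathcal N(0,\sigma^2I)$ if $j<K$, and set $\xi_j=0$ otherwise. Using Lemma A.2, compute $x^{j+1}$ within distance $2^{-\Lambda}$ of
> $$\arg\min_x\ \langle\nabla\Phi^{\xi_j}_{\mathcal B}(x^j),x\rangle+\Gamma D^{\xi_j}_{\mathcal P}(x,x^j).\tag{3}$$
> Return $x^{2K}$.

The batch enters (3) through a single gradient. The curvature comes from the pool, whose Jacobian we track throughout the run.

## 4 Analysis

### 4.1 Assumptions

**Assumption 4.1.** The loss $\ell$ is convex, $0\le\ell'\le1$, and $\ell'$ is 1-Lipschitz. Each $h_i$ is 1-Lipschitz and has a 1-Lipschitz gradient. Finally, $F(0)-\inf F\le1$.

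We normalize the constants to 1 for readability. After rescaling, the assumption covers the logistic loss and the squared hinge loss on bounded scores. The latter is the surrogate used in the main experiments of Zhou et al. (2025).

Since $\ell$ is non-decreasing, $F$ is a maximum, over the choice of selected examples, of 2-weakly convex functions. So $F$ is 2-weakly convex, and its Moreau envelope $\hat F(w)=\min_v\{F(w+v)+2\|v\|^2\}$ is smooth. We call $w$ *nearly $\epsilon$-stationary* if $\|\nabla\hat F(w)\|\le\epsilon$. In that case some point within distance $\epsilon/4$ of $w$ has a subgradient of norm at most $\epsilon$ (Davis & Drusvyatskiy, 2019).

### 4.2 Upper Bound

**Proposition 4.2.** *Fix the functions $\phi_i$ and the center $x^\circ$. Let $\mathcal B,\mathcal P\sim\mathcal D^N$ be independent, and let $x^\star=\arg\min\Phi_{\mathcal B}$. With probability at least $1-e^{-\Lambda/4}$, Algorithm 2 satisfies $\|x^{2K}-x^\star\|\le2^{-\Lambda/4}$.*

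**Theorem 4.3.** *Under Assumption 4.1, for all $\epsilon\in(0,1)$ and $b\ge1$, Algorithm 1 returns a nearly $\epsilon$-stationary point, with probability at least $2/3$, within*

$$O\big(\Lambda^2\epsilon^{-7/3}+\Lambda^5\epsilon^{-4}/b\big)$$

*rounds of batch size $b$. The bound does not depend on $n_+$ or $n_-$.*

**Remark.** The proofs are in Appendix A. The noisy steps of Algorithm 2 reach distance $\tilde O(k^{3/2}/N)$ from $x^\star$. The noiseless steps converge from distance $\tilde\Theta(N/k)$. These radii meet when $N=\tilde\Theta(k^{5/4})$. At our parameters this is also the batch size $km$ that acceleration requires, so the preconditioner costs only logarithmic factors in work.

### 4.3 Lower Bound

**Theorem 4.4.** *Let $\theta_0,\theta_1\in(0,1)$ be rational. Let $\ell$ satisfy Assumption 4.1 and have $\ell'(t)=1$ for all large $t$, as a smoothed hinge does. There is $c>0$ such that the following holds for all $\epsilon\le c$ and $b\ge1$. Any randomized algorithm that returns a nearly $\epsilon$-stationary point with probability at least $2/3$, on every instance satisfying Assumption 4.1, needs at least*

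$$c\big(\epsilon^{-7/3}+\epsilon^{-4}/b\big)$$

*rounds of batch size $b$. The hard instances have $n_+,n_-,d\le\mathrm{poly}(1/\epsilon)$.*

**Remark.** The proof is in Appendix B. The first term applies even when every round uses all the data. Ordinary AUC with the same $\ell$ and $h_i$ is a smooth objective, so full-batch gradient descent handles it in $O(\epsilon^{-2})$ rounds. Rank selection alone therefore forces the larger exponent.

## 5 Conclusion

We determined the round complexity of non-convex TPAUC maximization at every batch size, up to logarithmic factors. The critical batch size is $\epsilon^{-5/3}$.

This is a result about oracle complexity. The algorithm stores an $N\times(d+2)$ matrix, solves strongly convex problems with it between rounds, and has large constants. We report no experiments. A practical variant, non-smooth surrogates, and the sharp dependence on $\theta_0,\theta_1$ remain open.

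## A Proof of the Upper Bound

Constants $C$ are absolute. In particular, they do not depend on $m$ or $\Lambda$. In Sections A.2–A.4 we translate so that $x^\circ=0$.

### A.1 Proof of Lemma 3.1

Define $\psi_\iota$ like $\hat\psi_\iota$, using the true quantiles. It is non-decreasing, 1-Lipschitz and $[0,1]$-valued. Moreover,

$$\psi_\iota(t)=\int_0^1\min\{\theta_{1-\iota},\Pr\nolimits_{1-\iota}(\ell'(t+X_i)>r)\}\,dr.$$

The events in this formula are half-lines in $X_i$, so $|\hat\psi_\iota-\psi_\iota|\le\eta$.

Let $\delta_\iota=q^\iota_{w+v}-q^\iota_w$. Then $|\delta_\iota|\le\|v\|$, and expanding $\ell$ in (1) gives

$$F(w+v)-F(w)=\sum_\iota\int_0^{\theta_\iota}\psi_\iota(q^\iota_w)\,\delta_\iota+O(\|v\|^2).$$

Fix a class and drop its index. There is $\theta'\in[\Pr(X_i>t),\Pr(X_i\ge t)]$ with $|\theta'-\theta|\le\eta$. Changing the upper limit to $\theta'$ costs at most $\eta\|v\|$. By monotonicity,

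$$\int_0^{\theta'}\psi(q_w)\,\delta=\int_0^1[\psi(q_w)-\psi(t)]_+\,\delta+\psi(t)\int_0^{\theta'}\delta .$$

Let $\Psi$ be a primitive of $[\psi-\psi(t)]_+$. Up to $O(\|v\|^2)$, the first term equals $\mathbb E\Psi(X_i(w+v))-\mathbb E\Psi(X_i(w))$, and hence equals $\mathbb E[\Psi'(X_i)\langle\nabla X_i,v\rangle]$.

For the second term, the variational formula for CVaR gives

$$\int_0^{\theta'}\delta=\min_s\big\{\theta's+\mathbb E[X_i(w+v)-t-s]_+\big\}-\mathbb E[X_i(w)-t]_+ .$$

The minimum is attained at some $|s|\le\|v\|$, because every score moves by at most $\|v\|$. Now linearize $X_i(w+v)$, replace $\theta'$ by $\theta$, and replace $\psi$ by $\hat\psi$. The total error is $O(\|v\|^2+\eta\|u\|)$. An arbitrary $s$ gives claim 1, and the minimizing $s$ gives claim 2. ∎

### A.2 The Preconditioned Step

Write $o=x^j+\xi_j$. The exact solution of (3) is $\mathcal T_o(x^j)$, where $\mathcal T_o(x)=x+y$ and $y$ solves

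$$\Gamma\big[\nabla\phi_{\mathcal P}(o+y)-\nabla\phi_{\mathcal P}(o)+y/k\big]=-\nabla\phi_{\mathcal B}(o)-x/k.\tag{4}$$

**Lemma A.1.** *For fixed $o$, the map $\mathcal T_o$ is non-expansive. Replacing one example of $\mathcal B$ or $\mathcal P$ moves $\mathcal T_o(x)$ and $x^\star$ by at most $4k/N$. Also $\|x^j\|\le jk$ and $\|x^\star\|\le2k$.*

*Proof.* The bracket in (4) is $1/k$-strongly monotone in $y$. For two inputs this gives $\Gamma\|\Delta y\|^2\le-\langle\Delta x,\Delta y\rangle$, so $\|\Delta x+\Delta y\|\le\|\Delta x\|$.

Replacing an example changes the right side of (4) by at most $4/N$, or the bracket by at most $2/N$. Strong monotonicity gives the second claim, and the same argument applies to $x^\star$. The norm bounds follow from $\|\mathcal T_o(0)\|\le2k/\Gamma$ and $\|\nabla\phi_{\mathcal B}\|\le2$. ∎

**Lemma A.2.** *There is a deterministic procedure that solves every problem (3) to distance $2^{-\Lambda}$. If a run contains $n$ such problems, the procedure uses*

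$$O\Big(\Lambda\Big[n+k+k\sum_t\|w_{t+1}-w_t\|\Big]\Big)$$

*rounds of batch size $N$.*

*Proof.* Let $J$ be the matrix with rows $a_i/\sqrt N$ for $i\in\mathcal P$. Then $\|J\|_F\le1$, and $J$ is 1-Lipschitz in $w$ in Frobenius norm. A product with $J$ or $J^\top$ takes one round.

After $O(1)$ rounds, problem (3) has the form $\min_xG(Jx)+\|x-x'\|^2/(2k)$. Here $x'$ is known and $\|x'\|\le2^\Lambda$. The function $G$ is known, convex, 1-Lipschitz and 1-smooth.

We maintain a matrix $M$ with $\|M\|_F\le1$, initially zero, and write $E=J-M$. Let $Z_M(p,g)=(x,y)$ solve

$$y=\nabla G(Mx+p),\qquad(x-x')/k+M^\top y+g=0.$$

Computing $Z_M$ uses no rounds. We work in the norm $\|(x,y)\|_\circ^2=\|x\|^2/k+\|y\|^2$. For two inputs, cocoercivity of $\nabla G$ gives $\|\Delta Z\|_\circ^2\le\langle\Delta y,\Delta p\rangle-\langle\Delta g,\Delta x\rangle$. Hence

$$\|\Delta Z\|_\circ^2\le\|\Delta p\|^2+k\|\Delta g\|^2.\tag{5}$$

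Starting from zero, iterate $(x,y)\leftarrow Z_M(Ex,E^\top y)$. After each step, test its increment:

$$\|E\Delta x\|\le\frac{\|\Delta x\|}{2\sqrt k},\qquad\|E^\top\Delta y\|\le\frac{\|\Delta y\|}{2\sqrt k}.$$

While the tests pass, (5) shows that the increments halve. The current iterate equals $Z_J(-E\Delta x,-E^\top\Delta y)$, and the exact solution is $Z_J(0,0)$. By (5) applied with $J$, the error is at most half the last increment. So $O(\Lambda)$ consecutive successes suffice.

If a test fails along a unit vector $e$, add $Eee^\top$ or $ee^\top E$ to $M$, respectively. Then project $M$ onto the Frobenius unit ball and restart. This lowers $\|E\|_F^2$ by at least $1/(4k)$.

Initially $\|E\|_F^2\le1$, and each move of $w$ raises it by at most $4\|w_{t+1}-w_t\|$. This bounds the number of restarts. ∎

### A.3 The Pool and the Batch Have Comparable Divergences

For the analysis, draw one more vector $\xi^\star\sim\mathcal N(0,\sigma^2I)$. Call the $K+1$ points

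$$\mathbf o=(x^0+\xi_0,\ \dots,\ x^{K-1}+\xi_{K-1},\ x^\star+\xi^\star)$$

the *anchors*. For an anchor $o$, put $L_i(p,y)=D_{\phi_i}(o+p+y,\,o+p)$. Let $L_{\mathcal B}$ and $L_{\mathcal P}$ be its sample averages.

**Lemma A.3.** *With probability at least $1-e^{-\Lambda/2}$, for every anchor, every $p$, and every $\|y\|\le2^\Lambda$,*

$$L_{\mathcal B}(p,y)\le2^{11}L_{\mathcal P}(p,y)+\frac{C\Lambda^2}{N}\big(\|y\|^2+\|p\|^2\|y\|\big)+2^{3-\Lambda}.$$

*The same holds with $\mathcal B$ and $\mathcal P$ exchanged.*

*Proof.* **Step 1: the anchors reveal little about any one example.** List the examples of $(\mathcal B,\mathcal P)$ as $I=(i_1,\dots,i_{2N})$. Let $I'$ differ from $I$ in one entry.

Given the earlier anchors, $x^j$ is a function of $I$. By Lemma A.1, its values for $I$ and $I'$ differ by at most $j(4k/N+2^{1-\Lambda})\le5Kk/N$ for $j<K$. This holds however the solver's errors depend on $I$. The same bound holds for $x^\star$.

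Let $\pi_I$ be the density of $\mathbf o$ given $I$. Under $\pi_I$, the log-ratio $\ln(\pi_I/\pi_{I'})$ is a sum of $K+1$ conditionally Gaussian terms. Each has mean equal to half its variance. The variances sum to at most $(K+1)(5Kk/(N\sigma))^2\le C/\Lambda^2$. A Chernoff bound gives

$$\int[\pi_I-2\pi_{I'}]_+\le e^{-\Lambda}.\tag{6}$$

**Step 2: given the anchors, the examples are almost fresh.** Let $\mathbb E^n$ condition on $(\mathbf o,i_1,\dots,i_{n-1})$. By Bayes' rule, the conditional law of $i_n$ has density

$$r_n(i)=\frac{\pi(\mathbf o\mid i_{<n},\,i_n=i)}{\pi(\mathbf o\mid i_{<n})}$$

with respect to $\mathcal D$. Put $\delta_n=\mathbb E_{\mathcal D}\big([r_n-2]_++[1-2r_n]_+\big)$.

Both densities in $r_n$ are mixtures of the $\pi_I$. So (6) and convexity give $\mathbb E\delta_n\le2e^{-\Lambda}$. Therefore $\sum_n\delta_n\le1$ except with probability $4Ne^{-\Lambda}$. Every $[0,1]$-valued function $g$, even one depending on $\mathbf o$, satisfies

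$$\mathbb E^ng(i_n)\le2\mathbb E_{\mathcal D}g+\delta_n,\qquad\mathbb E_{\mathcal D}g\le2\mathbb E^ng(i_n)+\delta_n.\tag{7}$$

**Step 3: a PAC-Bayesian comparison.** On $[0,1]$ we have $e^t\le1+2t$ and $e^{-t}\le1-t/2$. Hence, summing over either sample, both

$$\exp\sum_n\big(g(i_n)-2\mathbb E^ng(i_n)\big)\quad\text{and}\quad\exp\sum_n\big(\tfrac12\mathbb E^ng(i_n)-g(i_n)\big)$$

have expectation at most 1.

Average these over a prior on $g$. Then apply Markov's inequality, the Donsker–Varadhan inequality, and (7). Outside a further event of probability $4e^{-\Lambda}$, every posterior $\varpi$ satisfies

$$\sum_{\mathcal B}\mathbb E_\varpi g\le16\sum_{\mathcal P}\mathbb E_\varpi g+17(\mathrm{KL}+\Lambda)+6,\tag{8}$$

and the same with the samples exchanged. Here KL is the divergence of $\varpi$ from the prior.

**Step 4: level sets.** The function $f$ has three properties.

- **(a)** $D_f(t+e+\delta,t+e)\le\exp(|e|)\,D_f(t+\delta,t)$, since $|(\ln f'')'|\le1$.
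- **(b)** $\sqrt{D_f(t+\delta,t)}$ is 1-Lipschitz in $\delta$, since the divergence is non-negative and $\frac14$-smooth in $\delta$.
- **(c)** $D_f(t+\delta,t)\le\min\{|\delta|,\delta^2\}$.

Fix an anchor and a level $\tau=2^j$ with $|j|\le\Lambda$. Use the tests $g(i)=\mathbf 1[L_i(p',y')>\tau]$, with prior

$$(p',y')\sim\mathcal N(0,I/\Lambda)\otimes\mathcal N(0,\tau I/\Lambda).$$

The posterior is the same Gaussian centered at $(p,y)$, so $\mathrm{KL}=\frac\Lambda2(\|p\|^2+\|y\|^2/\tau)$.

For each $i$, with posterior probability at least $1-4e^{-\Lambda/8}$, we have $|\langle a_i,p'-p\rangle|\le\frac12$ and $|\langle a_i,y'-y\rangle|\le\frac12\sqrt\tau$. In that case (a) and (b) give

$$\mathbf 1[L_i(p,y)>8\tau]\le g(i)\le\mathbf 1[L_i(p,y)>\tau/8].$$

Thus (8) yields

$$\#\{i\in\mathcal B:L_i>8\tau\}\le16\,\#\{i\in\mathcal P:L_i>\tau/8\}+C\Lambda\big(1+\|p\|^2+\|y\|^2/\tau\big).$$

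Multiply by $8\tau/N$ and sum over the levels with $8\tau<\min\{\|y\|,\|y\|^2\}$. By (c), these levels satisfy

$$L_i\le2^{3-\Lambda}+\sum_\tau8\tau\,\mathbf 1[L_i>8\tau],\qquad\sum_\tau8\tau\,\mathbf 1[L_i>\tau/8]\le128L_i.$$

This gives the stated inequality. A union bound over anchors and levels completes the proof. ∎

### A.4 Proof of Proposition 4.2

We work on the event of Lemma A.3. We also assume that $|\langle a_i,\xi\rangle|\le1/m$ for all $2N$ examples and all $K+1$ noise vectors. The total failure probability is at most $e^{-\Lambda/4}$.

Let $V_j=D_{\mathcal P}(x^\star,x^j)$. Then $V_j\ge\|x^j-x^\star\|^2/(2k)$ and $V_0\le Ck^2$.

Consider step $j$. Write $\xi=\xi_j$, and let $\bar x$ solve (3) exactly. Suppose that for $x\in\{\bar x,x^\star\}$,

$$D^\xi_{\mathcal B}(x,x^j)\le\Gamma D^\xi_{\mathcal P}(x,x^j)+\varsigma,\qquad D^\xi_{\mathcal P}(x,x^j)\le\Gamma D^\xi_{\mathcal B}(x,x^j)+\varsigma.\tag{9}$$

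Optimality of $\bar x$ and the three-point identity give

$$\Phi^\xi_{\mathcal B}(\bar x)-\Phi^\xi_{\mathcal B}(x^\star)-D^\xi_{\mathcal B}(\bar x,x^j)+D^\xi_{\mathcal B}(x^\star,x^j)=\Gamma\big[D^\xi_{\mathcal P}(x^\star,x^j)-D^\xi_{\mathcal P}(x^\star,\bar x)-D^\xi_{\mathcal P}(\bar x,x^j)\big].$$

Combining this with (9),

$$D^\xi_{\mathcal P}(x^\star,\bar x)\le(1-\Gamma^{-2})D^\xi_{\mathcal P}(x^\star,x^j)+\varsigma+\Gamma^{-1}\big[\Phi^\xi_{\mathcal B}(x^\star)-\Phi^\xi_{\mathcal B}(\bar x)\big].\tag{10}$$

By the norm bounds in Lemma A.1, replacing $\bar x$ by $x^{j+1}$ on the left costs at most $CKk\,2^{-\Lambda}$.

**Noisy steps.** Apply Lemma A.3 at the anchor $x^j+\xi_j$ with $p=0$. The term $C\Lambda^2\|y\|^2/N$ is absorbed by the quadratic part of the divergence. So (9) holds with $\varsigma=2^{3-\Lambda}$.

To bound the last bracket in (10), let $g=\nabla\phi_{\mathcal B}(x^\star)=-x^\star/k$. Then

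$$\phi_{\mathcal B}(x^\star+\xi)\le\phi_{\mathcal B}(x^\star)+\langle g,\xi\rangle+\frac1{8m^2},\qquad\phi_{\mathcal B}(\bar x+\xi)\ge\phi_{\mathcal B}(x^\star)+\langle g,\bar x+\xi-x^\star\rangle.$$

So the bracket is at most $1/(8m^2)$. By (a), shifting by $\xi$ changes each divergence by a factor of at most $e^{1/m}$. For large $m$ we obtain

$$V_{j+1}\le\Big(1-\frac1{2\Gamma^2}\Big)V_j+m^{-2}.$$

Therefore $V_K\le3\Gamma^2m^{-2}$.

**Noiseless steps.** Suppose $V_j\le3\Gamma^2m^{-2}$. Then $p=x^j-x^\star$ has norm at most $3\Gamma m$. Apply Lemma A.3 at the anchor $x^\star+\xi^\star$, and remove the shift $\xi^\star$ using (a). Since $N=\Lambda^3km$,

$$\frac{\Lambda^2}{N}\big(\|y\|^2+\|p\|^2\|y\|\big)\le\frac C{\Lambda k}\big(\|y\|^2+\|p\|^2\big).$$

So (9) holds with $\varsigma=CV_j/\Lambda+2^{4-\Lambda}$. The last bracket in (10) is now non-positive. For large $\Lambda$,

$$V_{j+1}\le\Big(1-\frac1{2\Gamma^2}\Big)V_j+CKk\,2^{-\Lambda}.$$

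This preserves the bound on $V_j$. After $K$ steps it gives $\|x^{2K}-x^\star\|\le2^{-\Lambda/4}$. ∎

### A.5 Proof of Theorem 4.3

Define the *ideal run* to be Algorithm 1 with one change: after running Algorithm 2, it rounds $x^\star$ instead of $x^{2K}$.

**Coupling.** In the ideal run, the centers and the functions $\phi_i$ do not depend on $\mathcal P$. Condition on all earlier randomness except $\mathcal P$. Proposition 4.2 then applies to each of the $m^7$ calls.

Two points at distance $\delta$ round differently with probability at most $m(d+2)^2\delta$. By a union bound, the real and ideal runs coincide with probability at least $0.9$. It remains to analyze the ideal run.

**One stage.** The point $x^\star$ minimizes $\phi_{\mathcal B}+\frac\nu2\|\cdot\|^2+\frac\lambda2\|\cdot-y_j\|^2$. Lemma A.1 and the replace-one argument give

$$\mathbb E\big[\mathbb E_{\mathcal D}\phi_i(x^\star)-\phi_{\mathcal B}(x^\star)\big]\le8k/N.$$

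The rounding error has mean zero given $x^\star$, and its norm is at most $1/m$. By strong convexity, every $x$ chosen before $\mathcal B$ is drawn satisfies

$$\mathbb E\varphi(x_{j+1})\le\varphi(x)+\frac\lambda2\big(\|x-y_j\|^2-\mathbb E\|x-x_{j+1}\|^2\big)+\frac2m.$$

Fix a comparator $x'$ and take $x=(1-\alpha_j)x_j+\alpha_jx'$. Then $x-y_j=\alpha_j(x'-z_j)$ and $x-x_{j+1}=\alpha_j(x'-z_{j+1})$. Use convexity, divide by $\alpha_j^2$, and telescope. Since $\alpha_j$ is decreasing and $\alpha_{m-1}\le2/m$,

$$\mathbb E\varphi(x_m)\le\varphi(x')+2\mu\|x'\|^2+2.$$

The Dvoretzky–Kiefer–Wolfowitz inequality gives $\mathbb E\eta^2\le C\mu$. By (2) and Lemma 3.1, there is an absolute $C_1\ge1$ such that, given $w_t$,

$$\mathbb E\big[F(w_{t+1})+\|w_{t+1}-w_t\|^2\big]\le\min_v\big\{F(w_t+v)+C_1\|v\|^2\big\}+C_1\mu.\tag{11}$$

**Stationarity.** Let $v^\dagger=-\nabla\hat F(w_t)/4$. It minimizes the 2-strongly convex function $F(w_t+v)+2\|v\|^2$. Hence $F(w_t+av^\dagger)\le F(w_t)-a\|v^\dagger\|^2$ for $a\in[0,1]$.

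Take $v=v^\dagger/(2C_1)$ in (11) and sum over the $m^6$ stages:

$$\sum_t\mathbb E\big[\|\nabla\hat F(w_t)\|^2+\|w_{t+1}-w_t\|^2\big]\le C.$$

The output therefore has $\mathbb E\|\nabla\hat F\|^2\le Cm^{-6}\le\epsilon^2/10$. By Cauchy–Schwarz, the expected path length is $O(m^3)$.

**Cost.** There are $2Km^7$ problems of the form (3). By Lemma A.2, they take $O(\Lambda^2m^7)$ rounds of batch size $N$ in expectation. The quantile estimates add $O(m^7)$ rounds.

We stop the run at ten times this bound. By Markov's inequality, the total failure probability is at most $0.3$. Finally, one round of size $N$ can be split into $\lceil N/b\rceil$ rounds of size $b$. ∎

## B Proof of the Lower Bound

Symbols in this appendix are independent of those in Appendix A. Let $m$ be a large multiple of $10^6$, and let $T=m^6$.

### B.1 Reduction

We will construct random functions

$$\mathcal F=f+\operatorname{avg}_j|\varrho_j|$$

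with three properties:

- The functions $f$ and $\varrho_j$ are $O(m^3)$-Lipschitz and $O(1)$-smooth.
- $\mathcal F(0)-\inf f=O(m^6)$.
- The dimension and the number of functions $\varrho_j$ are polynomial in $m$.

Such a function gives a TPAUC instance as follows. Let $\theta'=\min\{\theta_1,1-\theta_1\}$. Give a fraction $\theta'$ of the negatives the scores $f+(\theta_1/\theta')\varrho_j$, using each $j$ equally often. Give another fraction $\theta'$ the scores $f-(\theta_1/\theta')\varrho_j$, and give the rest the score $f$. The top fraction $\theta_1$ then has average score exactly $\mathcal F$, and all its scores are at least $\inf f$.

Replace each score $h$ by $h(m^3w)/(Cm^6)$, with $C$ large. Give the positives a constant score low enough that all selected pairs lie where $\ell'=1$. Assumption 4.1 holds, and

$$F(w)=\frac{\theta_0\theta_1}{Cm^6}\,\mathcal F(m^3w)+\text{const}.$$

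Given a constant $\epsilon_0>0$, choose $m=\Theta(\epsilon^{-1/3})$ with a small enough constant. A nearly $\epsilon$-stationary point of $F$ then corresponds to a point within distance $\epsilon_0$ of one where $\operatorname{dist}(0,\partial\mathcal F)\le\epsilon_0$.

### B.2 A Chain of Locks

The construction has $T$ hidden *keys* $\mathbf k_t$ with $\|\mathbf k_t\|\le2$, and $T$ unit *seeds* $u_t$. Finding key $t-1$ exposes seed $t$. A *lock* makes it expensive to obtain key $t$ from there.

For $a<a'$, fix a $C^2$ function $\mathrm{cut}_{a,a'}$ that equals 1 up to $a$, equals 0 from $a'$ on, and has negative derivative in between. Define

- $\alpha=\mathrm{cut}_{1/4,1/2}$, and $\chi=\mathrm{cut}_{1/8,12}$ chosen with $|\chi'|\le1$;
- $\pi_t(\tau)=\mathrm{cut}_{1/8,1/4}(|\tau-t|)$;
- $\omega_0,\dots,\omega_{T-1}\ge0$ by $\sum_{j<t}\omega_j(\tau)=\mathrm{cut}_{-1/8,1/8}(\tau-t)$ for $1\le t\le T$, and $\Omega_t(\tau)=\int_0^\tau\omega_t$;
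- $\mathrm{hub}(r)=\int_0^r\min\{1,t\}\,dt$, and $H(\zeta)=\mathrm{hub}([\|\zeta\|-2]_+)$.

The variables are a clock $\tau\in\mathbb R$ and vectors $\xi,\zeta_1,\dots,\zeta_T$ in the space of the keys. Put

$$r_t=\|\zeta_t-\mathbf k_t\|,\qquad a_t=\alpha(r_t),\qquad a_0=1,\qquad\lambda^*=\sum_{t=1}^T\pi_t(\tau)a_{t-1}u_t.$$

For a small constant $\kappa>0$, define $\mathcal F=f_0+\mathcal L(\xi,\lambda^*,\tau)$, where

$$f_0=\tau-2\sum_{t=0}^{T-1}a_t\Omega_t(\tau)+\sum_{t=1}^T\big[H(\zeta_t)-a_t\big]-\sum_{t=1}^{T-1}a_{t+1}\chi(r_t)-\kappa\sum_{t=1}^T\pi_t(\tau)\chi(\|\zeta_t-\xi\|).$$

Each $\zeta_t$ appears in $O(1)$ terms. Locally, only $O(1)$ terms depend on $\tau$ or $\xi$. So $f_0$ is $O(1)$-smooth and $O(\sqrt T)$-Lipschitz. Also $f_0(0)\le0$ and $f_0\ge-O(T)$.

The lock $\mathcal L$ will be a non-negative smooth term plus $\operatorname{avg}_j|\varrho_j|$. We require the following for small $\kappa$ and large $m$.

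> **(L)** Suppose $(g_\xi,g_{\lambda^*},g_\tau)\in\partial\mathcal L$ and $\|g_\xi\|\le2\kappa$. Then $\|g_{\lambda^*}\|+|g_\tau|=O(\kappa)$. If also $|\tau-t|\le1/8$ and $a_{t-1}\ge0.99$, then $\|\xi-\mathbf k_t\|\le1/20$.

**Lemma B.1.** *Under (L), there are constants $\kappa,\epsilon_0>0$ such that $\operatorname{dist}(0,\partial\mathcal F)>\epsilon_0$ whenever $a_T<0.01$.*

*Proof.* Suppose some subgradient has norm at most $\epsilon_0\le\kappa$. The $\xi$-gradient of $f_0$ has norm at most $\kappa$, so (L) applies.

When $r_t>0$, the component of the subgradient along $\zeta_t-\mathbf k_t$ is at least

$$\frac{H(\zeta_t)}{r_t}+\frac{|\alpha'(r_t)|}2+a_{t+1}|\chi'(r_t)|+\kappa\,\pi_t\,|\chi'(\|\zeta_t-\xi\|)|\cos\vartheta_t.\tag{12}$$

Here $a_{T+1}=0$, and $\vartheta_t$ is the angle between $\zeta_t-\xi$ and $\zeta_t-\mathbf k_t$. The first term uses convexity of $H$ and $H(\mathbf k_t)=0$. The second uses that the coefficient of $\nabla a_t$ is at most $-1+O(\kappa)$.

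The last term of (12) is at least $-\kappa$, so each of the other three is at most $2\kappa$. For small $\kappa$ this has three consequences.

- We have $r_t<9$, since otherwise $H(\zeta_t)\ge r_t/2$.
- We have $a_t\notin[0.01,0.99]$.
- We cannot have both $a_t<0.01$ and $a_{t+1}>0.99$.

Hence there is $t\in\{1,\dots,T\}$ with $a_j>0.99$ for $j<t$ and $a_j<0.01$ for $j\ge t$.

The clock component of the subgradient is $1-2\sum_ja_j\omega_j(\tau)+O(\kappa)$. Its absolute value is at least $0.9$ unless $|\tau-t|<1/8$. So $\pi_t(\tau)=1$, and (L) gives $\|\xi-\mathbf k_t\|\le1/20$.

Since $r_t\in[1/4,9]$, we get $\|\zeta_t-\xi\|\in[1/5,10]$ and $\cos\vartheta_t\ge2/3$. Thus (12) is at least $\frac23\kappa\min_{[1/5,10]}|\chi'|$. This is a contradiction for small $\epsilon_0$. ∎

Say that a point *misses* key $j$ if $r_j>1/2$. We use two consequences of the construction.

First, after shrinking $\epsilon_0$, an output that misses key $T$ is not nearly stationary.

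Second, near a point that misses all keys $j\ge t$, we have $a_j=0$ for $j\ge t$. The scores there depend on the keys and seeds only through $\mathbf k_1,\dots,\mathbf k_{t-1}$ and $u_1,\dots,u_t$.

We therefore simulate the algorithm in phases. In phase $t$, queries are answered as if $a_j=0$ for all $j\ge t$. The simulation is exact as long as every query misses these keys. We treat the output as one more query, and append dummy queries after it.

### B.3 The Bound $\epsilon^{-4}/b$

Let $q=m^6$. Let the vectors $u_t=\mathbf k_t$ be independent and uniform on $\{\pm q^{-1/2}\}^q$, and let $\square$ be the convex hull of this set. Take

$$\mathcal L=\mathrm{hub}(\operatorname{dist}(\xi,\square))+\frac1q\sum_j|\varrho_j|,\qquad\varrho_j=\sqrt q\,(\xi_j-\lambda_j^*).$$

The regularity bounds of Section B.1 hold because $\sqrt q\,u_t$ has entries $\pm1$.

We check (L). Since $\lambda^*\in\square$, the $\xi$-subgradients of the two terms agree in sign in every coordinate. So each has norm at most $2\kappa$. In particular, $\|g_{\lambda^*}\|\le2\kappa$.

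It also follows that $\operatorname{dist}(\xi,\square)\le2\kappa$, and that $\xi$ differs from $\lambda^*$ in at most $4\kappa^2q$ coordinates. Hence $\|\xi-\lambda^*\|\le6\kappa$, which proves (L).

Now process example evaluations one at a time, giving the algorithm each full gradient. In phase $t$, an evaluation reveals at most one sign of $u_t$. End the phase after $q/10$ evaluations, and then reveal $u_t$.

A point within distance $1/2$ of a key has at most $q/4$ wrong signs. At least $0.9q$ signs of every key $j\ge t$ are still uniform. By Hoeffding's inequality, a query fails to miss a given such key with probability $e^{-\Omega(q)}$.

So with probability $1-o(1)$, the first $Tq/10=\Omega(\epsilon^{-4})$ evaluations all miss key $T$. This gives $\Omega(\epsilon^{-4}/b)$ rounds.

### B.4 Resolvents of a Random Partial Isometry

Let $s=m^3$, $p=10^8s$, $k=mp$, and $\beta^2=1-1/m$. In $\mathbb C^{k+p}$, let $\mathcal I$ and $\mathcal O$ be the spans of the first $p$ and last $p$ coordinates. Write $P_{\mathcal V}$ for the orthogonal projection onto a subspace $\mathcal V$. Set

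$$P=P_{\mathcal O^\perp},\qquad D=(I-\beta^2P)^{1/2}.$$

Thus $D^2=I/m+\beta^2P_{\mathcal O}$.

Call a real-linear contraction $K$ *admissible* if it vanishes on $\mathcal O$ and its range is orthogonal to $\mathcal I$. Write $R_K=(I-\beta K)^{-1}$.

**Lemma B.2.** *Let $K,K'$ be admissible, and let $u\in\mathcal I$ be a unit vector.*

1. *$\|DR_K\|\le2\sqrt m$.*
2. *If $K^*z=0$, then $\|DR_Kz\|\le\|z\|$, with equality when $K^*K=P$.*
3. *$\|DR_Ku-DR_{K'}u\|\le2m\|K-K'\|$.*
4. *The vector $\frac1m\sum_{n=9m}^{10m-1}D\sum_{j<n}(\beta K)^ju$ lies within $0.012$ of $DR_Ku$.*

*Proof.* Every $y$ satisfies

$$\|y\|^2/m\le\|Dy\|^2\le\|y\|^2-\|\beta Ky\|^2.\tag{13}$$

The second inequality is an equality when $K^*K=P$. For $y=R_Kz$, the right side equals $2\operatorname{Re}\langle z,y\rangle-\|z\|^2$. This gives claims 1 and 2.

Claim 3 follows from $R_K-R_{K'}=\beta R_K(K-K')R_{K'}$ and $\|R_{K'}u\|\le\sqrt m$.

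The error in claim 4 is $\frac1m\sum_nD(\beta K)^nR_Ku$. By Cauchy–Schwarz and telescoping of (13), its norm is at most $m^{-1/2}\beta^{9m}\|R_Ku\|\le e^{-4.5}$. ∎

Let $Q$ vanish on $\mathcal O$ and be a Haar-random complex isometry from $\mathcal O^\perp$ onto $\mathcal I^\perp$. Consider adaptive products with $Q$ and $Q^*$.

By unitary invariance and induction, the history determines a partial isometry $K$ such that $Q-K$ is conditionally Haar between two known subspaces,

$$\mathcal X=\ker K\ominus\mathcal O,\qquad\mathcal Y=\ker K^*\ominus\mathcal I.$$

An informative product replaces $K$ by $K+zv^*$, for unit vectors $v\in\mathcal X$ and $z\in\mathcal Y$. A product with $Q$ chooses $v$ and receives a uniform $z$. A product with $Q^*$ does the reverse. We write $R=R_K$.

**Lemma B.3.** *We have $R=\mathbb E[R_Q\mid\text{history}]$. Let $U$ be a matrix with orthonormal columns in $\mathcal I$, chosen at a bounded stopping time. Then at most $n$ further products increase $\mathbb E\|DRU\|_F^2$ by at most $9n/m$, provided the total number of products never exceeds $k/2$.*

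*Proof.* The conditional law of $Q-K$ is invariant under multiplication by a phase. The map $t\mapsto R_{K+t(Q-K)}$ is analytic on the closed unit disc. The mean value property gives the first claim.

So $R$ is a bounded martingale starting at $I$. It suffices to bound the mean squared increments of $DRU$.

Define

$$\mathcal H=R+R^*-I=R^*(I-\beta^2K^*K)R=R(I-\beta^2KK^*)R^*.$$

Then $\mathcal H\succeq0$, and $\mathbb E\operatorname{tr}\mathcal H=k+p$ at every bounded stopping time.

For $z\in\ker K^*$ we have $z^*\mathcal Hz=\|z\|^2$. The first factorization of $\mathcal H$ therefore shows that

$$Z=\beta P_{\ker K}RP_{\ker K^*}$$

is a contraction. The second factorization gives $\beta^2\|RP_{\mathcal Y}\|_F^2\le\operatorname{tr}\mathcal H$. Hence

$$\|DRP_{\mathcal Y}\|_F^2=\frac1m\|RP_{\mathcal Y}\|_F^2+\|P_{\mathcal O}ZP_{\mathcal Y}\|_F^2\le\frac{\operatorname{tr}\mathcal H}{m-1}+p.\tag{14}$$

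By the Sherman–Morrison formula, the increment of $DRU$ is

$$\Delta=\frac{(DRz)(v^*ZU)}{1-v^*Zz}.$$

We need one estimate on the sphere. Let $e$ be uniform on the unit sphere of $\mathbb C^r$, let $\|a\|\le1$, and let $A$ be any matrix. Average over the phase of $e$, and apply Hölder's inequality to each row of $A$:

$$\mathbb E\frac{\|Ae\|^2}{|1-a^*e|^2}=\sum_{j\ge0}\mathbb E\big[\|Ae\|^2|a^*e|^{2j}\big]\le\|A\|_F^2\,\mathbb E\frac{|e_1|^2}{1-|e_1|^2}=\frac{\|A\|_F^2}{r-2}.$$

Apply this with $r=\dim\mathcal X\ge k/2$. There are two cases for the conditional mean of $\|\Delta\|_F^2$.

- If $z$ is random, we use $\|v^*ZU\|\le1$ and obtain the bound $\|DRP_{\mathcal Y}\|_F^2/(r-2)$.
- If $v$ is random, we use $\|DRz\|\le1$ from Lemma B.2 and obtain $\|ZU\|_F^2/(r-2)\le p/(r-2)$.

By (14), both are at most $\frac3k\big(\frac{\operatorname{tr}\mathcal H}{m-1}+p\big)$. The expectation of this quantity is at most $9/m$. ∎

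### B.5 The Bound $\epsilon^{-7/3}$

**The lock.** Split $(\frac12,T+\frac12]$ into *epochs* of length $s$, and give each epoch an independent copy of $Q$. Write $Q_\tau$ for the copy at clock value $\tau$.

Choose $\gamma:\mathbb R\to[0,1]$ with $|\gamma'|=O(1/s)$ and $|\gamma''|=O(1/s^2)$. It vanishes outside the epochs and near their endpoints. It equals 1 on at least half of the integers in each epoch.

Let the seeds $u_t$ be independent uniform unit vectors in $\mathcal I$. Set

$$x_t^*=DR_{\gamma(t)Q_t}u_t,\qquad\mathbf k_t=(u_t,\hat x_t),$$

where $\hat x_t$ is the approximation to $x_t^*$ in Lemma B.2(4). Computing $\hat x_t$ takes at most $10m$ products.

Write $\xi=(\lambda,x)\in\mathcal I\times\mathbb C^{k+p}$, and regard complex vectors as real ones. With $\Pi(x)=x/\sqrt{1+\|x\|^2/s^2}$, define

$$\mathbf c=\sqrt m\,\big(D^{-1}x-\beta\gamma(\tau)Q_\tau D^{-1}\Pi(Px)-\lambda\big),\qquad\mathcal L=\sqrt{1+\|\lambda-\lambda^*\|^2}+\operatorname{avg}_j|\langle\mathbf g_j,\mathbf c\rangle|.$$

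The $\mathbf g_j$ form a 4-wise independent family of sign vectors of polynomial size. Comparing second and fourth moments shows that the average lies between $\|\mathbf c\|/\sqrt3$ and $\|\mathbf c\|$.

The first derivative of $\mathbf c$ has norm $O(m)$, and the second has norm $O(m/s)$. Since $\|\mathbf g_j\|=O(m^2)$, the functions $\varrho_j=\langle\mathbf g_j,\mathbf c\rangle$ satisfy the bounds of Section B.1.

**Verification of (L).** Let $y$ be the subgradient of the average with respect to $\mathbf c$. We have

$$\partial_x\mathb c=\sqrt m\,(I-\beta K')D^{-1},\qquad K'=\gamma(\tau)Q_\tau\nabla\Pi(Px)P,$$

and $K'$ is admissible. Let $g_x$ be the $x$-part of $g_\xi$, so that $\sqrt m\,y=(DR_{K'})^\top g_x$. Lemma B.2 gives

$$\|y\|\le4\kappa,\qquad\|\sqrt m\,P_{\mathcal I}y\|\le2\kappa.$$

The first bound forces $\mathbf c=0$, since otherwise $\|y\|\ge1/\sqrt3$. The second shows that the square-root term has $\lambda$-gradient of norm at most $4\kappa$. Hence $\|g_{\lambda^*}\|\le4\kappa$ and $\|\lambda-\lambda^*\|\le5\kappa$.

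The equation $\mathbf c=0$ says that $x=DR_{\bar\gamma Q_\tau}\lambda$, where $\bar\gamma=\gamma(\tau)/\sqrt{1+\|Px\|^2/s^2}$. Thus $\|x\|\le\|\lambda\|\le2$, and $|g_\tau|=O(\kappa m/s)$.

If $|\tau-t|\le1/8$, then $|\bar\gamma-\gamma(t)|=O(1/s)$. When also $a_{t-1}\ge0.99$, Lemma B.2 gives

$$\|\xi-\mathbf k_t\|\le2(0.01+5\kappa)+0.012+O(m/s)\le1/20.$$

**The simulation.** A round of any batch size can be answered using at most three products with one matrix $Q_\tau$: one each for the scores, their directional derivatives, and the weighted gradient.

Let $m_0=m/10^6$ and $q_0=1100ms$. Phase $t$ begins by drawing $u_t$. Call the phase *eligible* if $\gamma(t)=1$ and $Q_t$ has received at most $q_0$ products so far.

An eligible phase answers rounds until either $m_0$ rounds have been answered or $\|DRu_t\|>1/4$. Here $R$ is the current conditional mean of $R_{Q_t}$. An ineligible phase answers no rounds. Every phase ends by computing $\mathbf k_t$ with at most $10m$ products.

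The simulator accesses the matrices only through products, so Section B.4 applies to it.

**The simulation is exact with high probability.** Consider a round in phase $t$. Each later seed is still uniform. A given point lies within $1/2$ of such a seed with probability at most $4^{1-p}$.

For the current key, $\|x_t^*\|=1$ by Lemma B.2(2). Let $e$ be the direction of the $x$-part of $\zeta_t$. If $r_t\le1/2$, then $\operatorname{Re}\langle e,x_t^*\rangle>1/2$. The conditional mean of this inner product is at most $\|DRu_t\|\le1/4$. By Lemma B.2(3), it is a $2m$-Lipschitz function of a Haar unitary of dimension at least $k/2$.

We use concentration on the unitary group $\mathbb U(r)$. A function that is $L$-Lipschitz in Frobenius norm exceeds its mean by $\delta$ with probability at most $\exp(-(r-2)\delta^2/(24L^2))$ (Meckes, 2019, Theorem 5.17). So the current key is missed except with probability $e^{-\Omega(m^2)}$.

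There are at most $m^7$ rounds. By a union bound, with probability $1-o(1)$ all answers are exact and all queries miss key $T$.

**The simulation answers many rounds.** The simulator makes at most $11mT$ products in total. So at most $11mT/q_0$ matrices ever receive more than $q_0$ products. Their epochs contain at most $T/100$ phases. Hence at least $0.49T$ phases are eligible.

Fix $t$. First apply Lemma B.3 with $U$ an orthonormal basis of $\mathcal I$. Stop at the start of phase $t$ or after $q_0$ products, whichever comes first. The initial value is $\|DU\|_F^2=p/m$, and averaging over the fresh seed divides by $p$.

Then apply the lemma with $U=u_t$ to the at most $3m_0$ products made by the rounds of phase $t$. Since $q_0+3m_0\le k/2$, at the end of those rounds

$$\mathbb E\big[\mathbf 1_{\text{eligible}}\,\|DRu_t\|^2\big]\le\frac1m+\frac{9q_0}{mp}+\frac{27m_0}m\le\frac1{1600}.$$

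So phase $t$ is eligible and stops early with probability at most $1/100$. By Markov's inequality, with probability at least $0.9$ this happens in at most $T/10$ phases. In that case the simulator answers at least $m_0T/3=\Omega(m^7)$ rounds.

An algorithm that uses fewer than $m_0T/3$ rounds therefore outputs a point that misses key $T$, with probability at least $0.9-o(1)$. Averaging over the random instance gives a fixed instance on which it fails with probability greater than $1/3$. Since $m=\Theta(\epsilon^{-1/3})$, this bound and Section B.3 together prove Theorem 4.4. ∎
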